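\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title[Connection problem for the Calogero-Painlev\'e system]{On the connection problem for the second Calogero-Painlev\'e system and Littlewood-Richardson coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Calogero-Painlev\'e systems, connection problem, Stokes data, Schubert calculus, Tracy-Widom distribution.}

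\begin{document}

\begin{abstract}
The second Calogero-Painlev\'e system describes $n$ Painlev\'e II particles with parameter $\theta$, coupled by an inverse square potential of strength $-\hbar^2$. Starting from special monodromy data, Its and Prokhorov (for $n=3$) and later authors constructed solutions whose rescaled particles settle at the zeros of a Hermite polynomial at both ends of the real line. We study the converse problem. The possible equilibria are labelled by a partition $\lambda$ at $+\infty$ and by a pair of partitions $(\mu,\nu)$ at $-\infty$. For $\hbar\notin\mathbb Q$ and $\theta+\frac12\notin\Z+\hbar\Z$ we characterize each behavior by monodromy data. We prove that the number of solutions connecting $(\mu,\nu)$ to $\lambda$, counted with multiplicity, is then the Littlewood-Richardson coefficient $c^\lambda_{\mu\nu}$. For the resonant coupling $\hbar=1/n$ we treat the Hermite equilibria with all particles in the left well. There is at most one connecting solution, and exactly one if $n(\theta+\frac12)$ is not a nonpositive integer. In particular, the solution associated with the $\beta=2n$ Tracy-Widom distribution, $n\ge3$, is determined by its leading two-sided asymptotics. This answers the uniqueness question of Its and Prokhorov.
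\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Main Results}

\subsection{Calogero-Painlev\'e system}
Let $\theta\in\C$ and $\hbar\in\C\setminus\{0\}$. We consider Takasaki's system \cite{Tak}
\begin{equation}\label{CP}
x_k''=2x_k^3+tx_k+\theta-2\hbar^2\sum_{j\ne k}\frac1{(x_k-x_j)^3},\qquad k=1,\dots,n .
\end{equation}
Bertola, Cafasso and Rubtsov \cite{BCR} realized the $x_k$ as the eigenvalues of an $n\times n$ matrix $q$ satisfying
\begin{equation}\label{MP}
q'=p,\qquad p'=2q^3+tq+\theta,\qquad \Lambda:=[q,p]=\hbar I-v_0w_0 ,
\end{equation}
where $v_0$ is a column and $w_0$ is a row. The group $GL_n$ acts freely on such quadruples $(q,p,v_0,w_0)$. The quotient is Wilson's Calogero-Moser space $\mathcal C_n$, a smooth affine variety of dimension $2n$ \cite{Wil}. By a \emph{solution} we mean a solution of \eqref{MP} up to constant conjugation. It is meromorphic in $t$ and continues the motion \eqref{CP} through collisions.

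\subsection{Earlier results}
Rumanov \cite{Rum} related the case $\hbar=\frac1n$, $\theta=\frac1n-\frac12$ to the Tracy-Widom distribution $F_{2n}$. For $n=3$ and these parameters, the main theorem of Its and Prokhorov \cite{IP} gives families of monodromy data whose solutions have prescribed non-oscillatory behavior at $+\infty$ or at $-\infty$. Intersecting the families produces two solutions with known asymptotics at both ends. Its and Prokhorov asked whether the two-sided asymptotics determine the solution. They also asked for the behavior of solutions with other monodromy data.

Sheng, Xu and Zhao extended the construction to a special $n$-particle solution; see the account in \cite[\S1]{WX}. Wang and Xu \cite{WX} constructed such a solution for $n\ge3$, $\theta=\frac1n-\frac12$ and $0\le\hbar\le\frac1n$. For $\hbar=\frac1n$ they proved that its Riemann-Hilbert problem is solvable for all real $t$, that it generates $F_{2n}$, and that $F_{2n}$ has the conjectured tails.

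These theorems go from chosen monodromy data to asymptotics. Uniqueness requires the opposite implication, which for one particle is classical \cite{FIKN}. We prove both implications for every $n$, under the conditions on the parameters stated below.

\subsection{The setting of the asymptotic problem}
The flow $Q'=\Pi$, $\Pi'=Q$ on $\mathcal C_n$ has one equilibrium $\mathbf e_\lambda$ for each partition $\lambda$ of $n$. At $\mathbf e_\lambda$ the eigenvalues of $Q$ are $\ii\sqrt\hbar\,h_k$, where $h_k$ are the zeros of the Wronskian $H_\lambda$ of the Hermite polynomials $H_{\lambda_i+n-i}$, $1\le i\le n$, for the weight $\ee^{-x^2}$. See \cite{Wil} and \cite[Theorem 3, Proposition 8]{FV}.

\begin{definition}\label{types}
For $t>0$ put $\varepsilon=t^{-1/4}$. A solution has \emph{type $\lambda$ at $+\infty$} if $(Q,\Pi)=(q/\varepsilon,\varepsilon p)$ tends to $\mathbf e_\lambda$ in $\mathcal C_n$.

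For $t<0$ put $r=\sqrt{-t/2}$ and $\varepsilon=(2r)^{-1/2}$. Let $|\mu|+|\nu|=n$. Suppose that for large $-t$ we can write $q=\diag(q_-,q_+)$ in some basis, with blocks of sizes $|\mu|,|\nu|$ whose spectra lie in the left and right half-planes. Let $p_\pm$ be the diagonal blocks of $p$, and put $(Q_\pm,\Pi_\pm)=((q_\pm\mp r)/\varepsilon,\varepsilon p_\pm)$. The solution has \emph{type $(\mu,\nu)$ at $-\infty$} if $(Q_-,\Pi_-)\to\mathbf e_\mu$ and $(Q_+,\Pi_+)\to\mathbf e_\nu$.
\end{definition}

When the Wronskians involved have simple zeros, it is enough to require convergence of the rescaled positions (Lemma \ref{positions}). The solutions in \cite{IP} have type $(3)$ at $+\infty$, and type $((3),\varnothing)$ or $(\varnothing,(3))$ at $-\infty$.

\subsection{Monodromy data and main results}\label{data}
Throughout the paper, either $n\hbar\notin\Z$ or $\hbar=1/n$. Put
\[
\kappa=\theta-\tfrac12,\qquad m=\ee^{2\pi\ii\kappa},\qquad \rho=\ee^{-2\pi\ii\hbar},\qquad P=q^2+\tfrac t2-p,\qquad \Phi=\tfrac{z^3}3+\tfrac{tz}2 .
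\]
Instead of the Flaschka-Newell type system of \cite{BCR,IP,WX}, we use the matrix form of the Jimbo-Miwa system \cite{JM},
\begin{equation}\label{JM}
\frac{d}{dz}\begin{pmatrix}y_1\\y_2\end{pmatrix}=
\begin{pmatrix}z^2+\frac t2-P& z-q\\ 2(z+q)P+2\kappa&-z^2-\frac t2+P\end{pmatrix}\begin{pmatrix}y_1\\y_2\end{pmatrix}.
\end{equation}
Let $V_j=V_{j+6}$ be the $n$-dimensional space of solutions that decay along $\arg z=j\pi/3$. Neighboring spaces are complementary. Bases $\psi_0,\psi_1$ of $V_0,V_1$ determine bases $\psi_j$ of all $V_j$, and Stokes matrices $S_j$, by
\begin{equation}\label{stokes}
\psi_{j+1}=\psi_{j-1}+\psi_jS_j .
\end{equation}
As we recall in Section \ref{lax}, $\psi_5=m\psi_{-1}$ and $\psi_6=m^{-1}\psi_0M$, where the image of $M-\rho^{-1}I$ lies in a distinguished line $\C v$. For $n\hbar\notin\Z$ it equals this line. For $\operatorname{Re}\hbar>0$, the line is described by the condition $\psi_0v=o(z^{\hbar-\kappa}\ee^{-\Phi})$ as $z\to+\infty$; this is its definition when $\hbar=1/n$. The \emph{monodromy data} are the $S_j$ and $\C v$, up to the choice of $\psi_0,\psi_1$, which we call the gauge. Put
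\[
X=I+S_3S_4,\qquad Y=m^{-1}(I+S_1S_2),\qquad T=I-YX,
\]
and define a row $w$ by $vw=(M-\rho^{-1}I)(I+S_4S_3)$. Spectra are taken with multiplicities, and $\rho^\lambda$ denotes the multiset of the numbers $\rho^{j-i}$, where $(i,j)$ runs over the boxes of $\lambda$.

\begin{theorem}\label{main}
Let $n\ge1$, $|\lambda|=|\mu|+|\nu|=n$, and assume
\begin{equation}\label{nonres}
\hbar\notin\mathbb Q,\qquad \theta+\tfrac12\notin\Z+\hbar\Z .
\end{equation}
\begin{enumerate}
\item A solution has type $\lambda$ at $+\infty$ if and only if $Y$ is nilpotent and $\spec T=\rho^\lambda$.
\item A solution has type $(\mu,\nu)$ at $-\infty$ if and only if
\begin{equation}\label{minus}
\spec X=\rho^\mu\cup m\rho^\nu,\qquad w(S_0S_1)^k(S_0S_3)^dv=0\quad(k\ge0,\ d\ge1).
\end{equation}
\item Each of these two families is biholomorphic to $\C^n$. The solutions belonging to both are in bijection with the points of the finite intersection of Schubert varieties \eqref{triple}. Counted with the intersection multiplicities, their number is the Littlewood-Richardson coefficient $c^\lambda_{\mu\nu}$. There is a nonzero polynomial $\Delta$, depending only on $\lambda,\mu,\nu$, such that there are exactly $c^\lambda_{\mu\nu}$ distinct solutions when $\Delta(\rho,m)\ne0$.
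\end{enumerate}
\end{theorem}

Thus, under \eqref{nonres}, a connecting solution exists if and only if $c^\lambda_{\mu\nu}>0$, and it is unique if $c^\lambda_{\mu\nu}=1$. For three particles there are $14$ connecting solutions altogether. Uniqueness can fail: for $\lambda=(3,2,1)$, $\mu=\nu=(2,1)$ and generic parameters there are two solutions.

The Tracy-Widom coupling violates \eqref{nonres}. It is covered by the second theorem.

\begin{theorem}\label{res}
Let $n\ge1$, $\hbar=1/n$ and $\theta\in\C$.
\begin{enumerate}
\item A solution has type $(n)$ at $+\infty$ if and only if $M=\rho^{-1}I$, $Y$ is nilpotent, and $S_1v$ is not in the image of $Y$.
\item Assume $n(\theta+\frac12)\notin\Z_{\le0}$. A solution has type $((n),\varnothing)$ at $-\infty$ if and only if $S_1$ and $X$ are invertible and $S_3v=0$.
\item For every $\theta$, at most one solution has both types. If $n(\theta+\frac12)\notin\Z_{\le0}$, exactly one does.
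\end{enumerate}
\end{theorem}

Both families are again biholomorphic to $\C^n$. The symmetry $(q,p,\theta)\mapsto(-q,-p,-\theta)$ gives part (3) for the type $(\varnothing,(n))$, with $\theta$ replaced by $-\theta$. For $n=3$, $\theta=-\frac16$, we obtain the two connecting solutions of \cite{IP} together with their uniqueness.

\begin{corollary}\label{TW}
Let $n\ge3$, $\hbar=\frac1n$, $\theta=\frac1n-\frac12$, and let $h_k$ be the zeros of $H_n$. Exactly one solution satisfies, up to permutation at each end,
\[
x_k=\frac{\ii h_k+o(1)}{\sqrt n\;t^{1/4}}\quad(t\to\infty),\qquad
x_k=-\sqrt{\frac{-t}2}+\frac{\ii h_k+o(1)}{\sqrt n\,(-2t)^{1/4}}\quad(t\to-\infty).
\]
\end{corollary}

This follows from Theorem \ref{res} and Lemma \ref{positions}. The solution must be the one in \cite[Theorem 1.1]{WX}. By \cite[Theorem 1.2]{WX}, its matrix $q$ has no real poles and it generates $F_{2n}$.

We do not treat the other rational couplings, or the other partitions at $\hbar=1/n$. We also do not decide whether particles collide at finite real times.

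\subsection{Plan of the paper}
Section \ref{lax} collects the properties of the monodromy data. In Section \ref{prelim} we identify the solutions of a given type with $\C^n$ so that the monodromy map becomes polynomial. We also find the limits of the spaces $V_j$, which give the necessary conditions. Sufficiency then follows, without steepest descent analysis, from the following theorem (the Ax-Grothendieck theorem; see \cite{BBR}):
\begin{equation}\label{AG}
\text{\emph{every injective polynomial map $\C^n\to\C^n$ is surjective.}}
\end{equation}
Sections \ref{plus}, \ref{minf} and \ref{conn} prove the three parts of Theorem \ref{main}. Section \ref{resonant} proves Theorem \ref{res}. The parametrization by $\C^n$ is constructed in Appendix \ref{app}.

\section{Lax pair and monodromy data}\label{lax}

\subsection{Canonical solutions}
We supplement \eqref{JM} with the equation in $t$ whose matrix is $\left(\begin{smallmatrix}z/2+q&1/2\\P&-z/2\end{smallmatrix}\right)$. The compatibility condition is
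\begin{equation}\label{qP}
q'=q^2+\tfrac t2-P,\qquad P'=-qP-Pq-\kappa,
\end{equation}
which is \eqref{MP}. To split \eqref{JM} at infinity, substitute $y_2=Gy_1$ or $y_1=Gy_2$ and solve the Riccati equation for $G=O(1/z)$. In the second case $G=-\frac1{2z}+\frac q{2z^2}+\frac{t-P}{4z^3}+\cdots$. The resulting equations are
\[
\frac{dy_1}{dz}=\Bigl(\Phi_z+\frac\kappa z+O(z^{-2})\Bigr)y_1,\qquad
\frac{dy_2}{dz}=\Bigl(-\Phi_z+\frac{\Lambda-\kappa}z+\frac H{z^2}+O(z^{-3})\Bigr)y_2,
\]
where $H=\frac12P(t-P)+qPq+\kappa q$. The matrix $\Lambda$ equals $\hbar$ on $\ker w_0$ and $\hbar-n\hbar$ on $v_0$. If $n\hbar\notin\Z$, the formal solutions contain no logarithms. If $n\hbar=1$, the second one has an extra right factor $z^{v_0\Theta}$, where
\begin{equation}\label{Theta}
\Theta=w_0H(I-v_0w_0).
\end{equation}
This factor gives a relative correction $O(z^{-1}\log z)$. In both cases the general theory \cite{Was} provides canonical solutions
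\[
\Psi=(I+o(1))\diag\bigl(z^\kappa\ee^\Phi I,\;z^{\Lambda-\kappa}\ee^{-\Phi}\bigr),\qquad (j-\tfrac12)\tfrac\pi3<\arg z<(j+\tfrac32)\tfrac\pi3 .
\]
Their block columns are bases of $V_j$ and $V_{j+1}$ and satisfy \eqref{stokes}. In this gauge $v=v_0$, and $M=\ee^{2\pi\ii\Lambda}$ or $M=\rho^{-1}(I+2\pi\ii v_0\Theta)$, respectively. This justifies the description in Section \ref{data}.

\subsection{Cyclic relations}
Put $X_1=I+S_4S_3$ and $X_2=m(I+S_0S_1)$. Then
\begin{gather}
X=m(I+S_1S_0),\qquad X_2=MX_1=\rho^{-1}X_1+vw,\label{cyc1}\\
S_2X+S_4+mS_0=0,\qquad S_1S_4=mT,\qquad S_1MS_4=m(I-XY).\label{cyc2}
\end{gather}
Indeed, the first identity is $\psi_5=m\psi_{-1}$ modulo $V_2$. The second compares the expressions of $\psi_2$ modulo $V_5$ through $\psi_0$ and through $\psi_4\equiv\psi_6$. The third and fourth are $\psi_5=m\psi_{-1}$ in the basis $(\psi_0,\psi_1)$. Computing $\psi_3$ modulo $V_5$ gives $S_0+S_2+S_0S_1S_2=-m^{-1}MS_4$, and multiplication by $S_1$ gives the fifth.

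If $T$ is invertible, we can choose the gauge $S_1=I$. With $R=T^{-1}$ we then have
\begin{equation}\label{gauge}
S_0=m^{-1}X-I,\qquad S_2=mY-I,\qquad S_3=m^{-1}(X-I)R,\qquad S_4=mT .
\end{equation}
So the pair $(X,Y)$ determines the six spaces $V_j$. By \eqref{cyc2} there is a row $\ell$ such that
\begin{equation}\label{qCM}
YX-\rho XY=(1-\rho)I+v\ell,\qquad\text{that is,}\qquad \rho(I-XY)=T+v\ell .
\end{equation}
Multiplying by $X$ on the right, and using $X_2=X$ and $X_1=TXR$, we get
\begin{equation}\label{XT}
\rho XT-TX=v\ell X,\qquad w=\rho^{-1}\ell XR,\qquad XR-\rho RX=-\rho Rvw .
\end{equation}

\subsection{The monodromy map}
All our estimates for \eqref{JM} rest on one elementary lemma. Write $\sigma_3=\diag(I,-I)$.

\begin{lemma}\label{cone}
Let $\eta=(\eta_+,\eta_-)\neq0$ solve $d\eta/dz=(\omega\sigma_3+\mathcal E)\eta$, with scalar $\omega$, along a path going to infinity, and let $\eta\to0$ along it. Suppose that on the path $\operatorname{Re}(\omega\,dz)\ge c|\omega\,dz|$ and $\|\mathcal E\|\le\delta|\omega|$, where $0<\delta\le c/2$. Then
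\[
|\eta_+|\le\frac{2\delta}c|\eta_-|,\qquad d\log|\eta_-|=-\operatorname{Re}(\omega\,dz)+O(\|\mathcal E\|\,|dz|).
\]
If $\operatorname{Re}(\omega\,dz)\le-c|\omega\,dz|$, the same holds with $\eta_\pm$ interchanged and $\omega$ replaced by $-\omega$.
\end{lemma}
\begin{proof}
In the parameter $\int|\omega\,dz|$, the derivative of $|\eta_+|-\frac{2\delta}c|\eta_-|$ is at least $(c-2\delta)|\eta_+|\ge0$. This function tends to zero, so it is nonpositive. The second claim now follows from the equation for $\eta_-$.
\end{proof}

\begin{proposition}\label{mono}
\leavevmode
\begin{enumerate}
\item The monodromy data do not depend on $t$ and determine the solution. Local solutions of \eqref{MP} extend meromorphically to $\C$.
\item The spaces $V_j$ depend holomorphically on $(q,p,t,\theta)$. For $\hbar$ near $1/n$, the line $\C\psi_0v$ depends continuously on these variables.
\item If $|t|\ge1$, $\|q\|\le C|t|^{1/2}$, $\|p\|\le C|t|$ and $|\theta|\le C$, then in some gauge $\|S_j\|\le\exp(K|t|^{3/2})$ for $0\le j\le4$, with $K=K(C,n)$.
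\end{enumerate}
\end{proposition}
\begin{proof}
The first claim of (2) is standard \cite{Was}. The line corresponds to the exponent of smallest real part in the equation for $y_2$. It is therefore given by a Volterra equation from $+\infty$, and is continuous.

The equation in $t$ changes solutions by factors $\ee^{O(|z|)}$, so it preserves each $V_j$. It preserves the line for $n\hbar\notin\Z$, and hence for $\hbar=1/n$ by continuity.

Suppose two solutions have the same data. We may take the same $v_0,w_0$ for both. At a common regular $t$ there is a constant $g=\diag(g_1,g_2)$ such that $\widetilde\Psi g\Psi^{-1}$ is the same entire function in all sectors. Here $g_2$ commutes with $\Lambda$ if $n\hbar\notin\Z$, and preserves $\C v_0$ if $n\hbar=1$. In either case $z^\Lambda g_2z^{-\Lambda}$ has an invertible limit. By Liouville's theorem the two systems \eqref{JM} are conjugate by a constant block diagonal matrix. The coefficient of $z$ in the upper right block shows that its blocks are equal. So the solutions coincide.

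Meromorphy is the usual Painlev\'e property \cite{BCR,FIKN}. The Riemann-Hilbert problem for $\Psi$ has jumps entire in $t$ and is solvable at one $t$, so its solution is meromorphic by the analytic Fredholm theorem.

For (3), put $z=|t|^{1/2}x$ and divide $y_2$ by $|t|^{1/2}$. The matrix of \eqref{JM} becomes $|t|^{3/2}(x^2\sigma_3+O(1+|x|))$. Take a large constant $x_0$, and apply Lemma \ref{cone} on the two paths $\operatorname{Im}x^3=\text{const}$ leaving $x_0\ee^{\pi\ii(2j+1)/6}$. It shows that $V_j$ and $V_{j+1}$ are uniformly transversal at that point. By Gronwall's inequality, transport to $x=0$ and back has norm $\exp O(|t|^{3/2})$. The projections defining \eqref{stokes}, and their inverses, therefore obey the same bound. Choose $\psi_0$ and $\psi_1$ orthonormal at $x=0$.
\end{proof}

\section{Preliminary transformations}\label{prelim}

\subsection{The equilibria}
Put $a=(\Pi-Q)/\sqrt2$ and $b=(\Pi+Q)/\sqrt2$, so that $[b,a]=\hbar I-v_0w_0$. We use the following facts from \cite[\S\S3--4]{FV}; our $(Q,\Pi)$ is $\ii\sqrt\hbar\,(Q,L)$ in the notation there. The flow $Q'=\Pi$, $\Pi'=Q$ comes from a $\C^*$-action, whose tangent weights at $\mathbf e_\lambda$ are $\pm\varkappa_1,\dots,\pm\varkappa_n$ with positive integers $\varkappa_i$. At $\mathbf e_\lambda$ there is a diagonalizable matrix $\Gamma_\lambda$ with
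\begin{equation}\label{Gamma}
[\Gamma_\lambda,Q]=\Pi,\quad[\Gamma_\lambda,\Pi]=Q,\quad\Gamma_\lambda v_0=0,\quad w_0\Gamma_\lambda=0 .
\end{equation}
Its eigenvalues are the contents $j-i$ of the boxes of $\lambda$. Let $d_c=d_c(\lambda)$ be the number of boxes of content $c$.

\begin{lemma}\label{ab}
At $\mathbf e_\lambda$, the matrices $ab$ and $ba$ have the eigenvalues $c\hbar$ with multiplicities $d_c$.
\end{lemma}
\begin{proof}
The matrix $b$ raises the eigenvalue of $\Gamma_\lambda$ by one and $a$ lowers it. Let $A_c,B_c$ be the restrictions of $ab,ba$ to the eigenspace $c$. Then $B_c=A_c+\hbar$ for $c\ne0$, and $\spec A_c=\spec B_{c+1}+(d_c-d_{c+1})[0]$ as divisors. Hence
\[
\spec A_c=\sum_{j\ge c}(d_j-d_{j+1})[(j-c)\hbar]\quad(c\ge0),\qquad
\spec A_c=\sum_{j\le c}(d_j-d_{j-1})[(j-c-1)\hbar]\quad(c<0).
\]
Summing over $c$ gives the claim.
\end{proof}

\subsection{The rescaled flow}
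Put $s=\frac23t^{3/2}$ for $t>0$ and $s=\frac{2\sqrt2}3|t|^{3/2}$ for $t<0$, so that $|ds/dt|=\varepsilon^{-2}$. The rescaled point of Definition \ref{types} satisfies
\begin{equation}\label{flow}
dQ/ds=\pm\Pi+o(1),\qquad d\Pi/ds=\pm Q+o(1),\qquad t\to\pm\infty,
\end{equation}
on $\mathcal C_n$ or $\mathcal C_{|\mu|}\times\mathcal C_{|\nu|}$. The error is a holomorphic vector field that tends to zero locally uniformly, also in $(\hbar,\theta)$. Spaces with different $\hbar$ are identified by rescaling $b$.

For $t>0$ this is a direct substitution. For $t<0$, the commutator relation determines the off-diagonal part $p_{\rm off}$ of $p$ from the two blocks, and gives $p_{\rm off}=O(1/r)$. To keep $q$ block diagonal, we add to the flow an infinitesimal conjugation by an off-diagonal $\Gamma$ with $[q,\Gamma]=-p_{\rm off}$. Since $\Gamma=O(r^{-2})$, it only contributes to the error. It remains to note that $2q_\pm^3+tq_\pm=\varepsilon^{-3}Q_\pm+O(1)$.

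\begin{lemma}\label{positions}
Suppose that $H_\lambda$, or each of $H_\mu,H_\nu$, has simple zeros. If the rescaled positions converge to those of the corresponding equilibria, the solution has the corresponding type.
\end{lemma}
\begin{proof}
By \eqref{CP}, $x_k''=O(\varepsilon^{-3})$. On an interval of length $\delta\varepsilon^2$ the function $x_k$ changes by $o(\varepsilon)$. Taylor's formula gives $\varepsilon x_k'=o(1)+O(\delta)$, so $\varepsilon x_k'\to0$. In an eigenbasis of $Q$, these numbers form the diagonal of $\Pi$, and the other entries are determined by the positions. By \eqref{Gamma}, the diagonal of $\Pi$ vanishes at an equilibrium.
\end{proof}

The next statement is proved in Appendix \ref{app}.

\begin{proposition}\label{param}
The set $\W$ of solutions of a given type, at one end, is a complex manifold. It is an increasing union of open sets $\W_k$, $k\ge k_0$, each parametrized by a fixed polydisc $B\subset\C^n$. At $s=k$, the rescaled point of a solution in $\W_k$ lies in a fixed compact set. It depends holomorphically on the point of $B$ and on $(\hbar,\theta)$ in a small neighborhood independent of $k$. There is a biholomorphism $\W\cong\C^n$ under which every holomorphic function with $\sup_{\W_k}|F|\le\ee^{O(k)}$ is a polynomial.
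\end{proposition}

Together with Proposition \ref{mono}, this gives the following.

\begin{corollary}\label{poly}
Every gauge invariant polynomial in the entries of $S_0,\dots,S_4$ is a polynomial on $\W\cong\C^n$.
\end{corollary}

\subsection{Local analysis near the double turning point}\label{wkb}
Fix a solution of a given type and choose convergent representatives of its rescaled point. In the variables $y=y_1$, $u=y_2+(z+q)y_1$, system \eqref{JM} reads
\[
y_z=py+(z-q)u,\qquad u_z=Wy-pu,\qquad W=(z+q)(z^2+q^2+t)+2\theta-\Lambda .
\]
We use the following notation, where the blocks for $t<0$ are those of $q$:
\[
\begin{array}{lllll}
t>0:& z_0=0,&\omega=z\sqrt{z^2+t},& q_*=0,& g=I;\\[2pt]
t<0:& z_0=r,&\omega=z^2-r^2,& q_*=\diag(-rI,rI),& g=\diag(I,\varepsilon I).
\end{array}
\]
Thus $q=q_*+\varepsilon Q$. Put
\[
\zeta=(z-z_0)/\varepsilon,\qquad f=\omega\,(z-q_*)^{-1},\qquad \eta_\pm=g(fy\pm u).
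\]
Then $\eta_z=(\omega\sigma_3+\mathcal E)\eta$. The blocks of $\mathcal E$ are linear combinations of the conjugates by $g$ of
\begin{equation}\label{five}
f_zf^{-1},\qquad fpf^{-1},\qquad p,\qquad\varepsilon fQ,\qquad Wf^{-1}-\omega .
\end{equation}

\emph{The paths.} We follow curves from $z_0$ along which $\int\omega\,dz$ is real and monotone. For $t>0$, the two real half-lines lead to the directions of $V_0,V_3$. The segment from $0$ to $\ii\sqrt t$, continued by an arc $\arg(z^2+t)=\pm2\pi/3$, leads to the direction of $V_1$ or $V_2$. The conjugate curves serve $V_5,V_4$.

For $t<0$, the half-line $[r,\infty)$ serves $V_0$. The two halves of the right branch of the hyperbola $(\operatorname{Re}z)^2-\frac13(\operatorname{Im}z)^2=r^2$ serve $V_1,V_5$. The segment from $r$ to $-r$, continued by the upper half of the left branch, serves $V_2$.

Where a path meets another zero of $\omega$, we cut the corner. In the plane of $\int\omega\,dz$, we replace a short piece by two sides of a small triangle, chosen independently of $t$ in the variable $z/|t|^{1/2}$. Then $\pm\operatorname{Re}(\omega\,dz)\ge c|\omega\,dz|$, with a fixed sign on each path.

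\emph{The error.} Consider the parts of the paths where $|\zeta|$ exceeds a large constant. There $|\omega|\ge c|\zeta|/\varepsilon$, the diagonal entries of $f$ and of $z-q_*$ have modulus at least $c\varepsilon|\zeta|$, and $f_zf^{-1}=O(1/(\varepsilon|\zeta|))$. Also
\[
(z-q)(z+q)(z^2+q^2+t)=\omega^2-\varepsilon^{-2}Q^2+O(\varepsilon).
\]
Hence the diagonal blocks of all five matrices \eqref{five} are $O(|\omega/\zeta|)$.

For $t<0$ there are also off-diagonal blocks, coming from $p_{\rm off}=O(\varepsilon^2)$ and $\Lambda=O(1)$. Here $f=\diag(z-r,z+r)$ and $|z+r|\ge c\max(r,|z-r|)$. After conjugation by $g$, the upper right blocks are $O(\varepsilon)$, and the lower left blocks are $O\bigl((\varepsilon^3|z+r|+\varepsilon)/|z-r|\bigr)$. Both are $O(\varepsilon|\omega/\zeta|)$. Altogether,
\begin{equation}\label{err}
\|\mathcal E\|\le C|\omega|/|\zeta| .
\end{equation}

\emph{The limit system.} On compact subsets of $\zeta\ne0$, the system in the variable $\zeta$ converges. Its blocks decouple, by the same bounds on the off-diagonal terms. The block of the particles near $z_0$ gives
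\begin{equation}\label{web1}
\eta_\zeta=\begin{pmatrix}\zeta&\sqrt2\,b\\\sqrt2\,a&-\zeta\end{pmatrix}\eta .
\end{equation}
For $t<0$, in the block of the particles near $-r$ we have $\eta_\pm=\zeta\tilde y\pm u$ with $\tilde y=\varepsilon y$. The limit is $\tilde y_\zeta=\Pi\tilde y+u$, $u_\zeta=(\zeta^2-Q^2+2\theta-[Q,\Pi])\tilde y-\Pi u$, that is,
\begin{equation}\label{web2}
\tilde y_{\zeta\zeta}=(\zeta^2+2ab+2\theta)\tilde y .
\end{equation}
These are parabolic cylinder systems. Let $Z_l$ be the $n$-dimensional space of solutions of the full limit system that decay along $\arg\zeta=l\pi/2$. Neighboring $Z_l$ are complementary. The solutions with the factor $\ee^{\zeta^2/2}$ carry the power $\zeta^{ba}$ in \eqref{web1} and $\zeta^{ab+\kappa}$ in \eqref{web2}.

Project $Z_1$ to $Z_3$ along $Z_0$, and then back along $Z_2$. This continues these formal solutions once clockwise. By Lemma \ref{ab}, the spectrum of this loop is
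\begin{equation}\label{loop}
\rho^\lambda\quad(t\to\infty),\qquad m^{-1}\rho^\mu\cup\rho^\nu\quad(t\to-\infty).
\end{equation}

\begin{lemma}\label{limits}
Identify solutions with the values of $\eta$ at $\zeta=1$. Then
\begin{align*}
(V_0,V_1,V_2,V_3,V_4,V_5)&\to(Z_0,Z_1,Z_1,Z_2,Z_3,Z_3),&&t\to\infty,\\
(V_0,V_1,V_2,V_5)&\to(Z_0,Z_1,Z_2,Z_3),&&t\to-\infty.
\end{align*}
\end{lemma}
\begin{proof}
In the variable $\zeta$, the path of $V_j$ tends to the ray of the corresponding $Z_l$. By \eqref{err}, Lemma \ref{cone} applies to $V_j$ for $|\zeta|\ge\zeta_0$, with $\delta=C/\zeta_0$. Its conclusions pass to any subsequential limit of $V_j$. For large $\zeta_0$ they show that this limit consists of solutions decaying along the ray. It has dimension $n$, so it is $Z_l$.
\end{proof}

\section{Asymptotics as \texorpdfstring{$t\to\infty$}{t->infty}}\label{plus}

\subsection{Necessary conditions}\label{necplus}
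By \eqref{stokes}, projecting $V_1$ to $V_2$ along $V_3$, and back along $V_0$, gives the matrix $-S_1S_2=I-mY$. By Lemma \ref{limits} this loop tends to the identity. Its spectrum is independent of $t$, so $Y$ is nilpotent.

Projecting $V_5$ to $V_2$ along $V_3$, and back along $V_0$, gives $m^{-1}S_1S_4=T$. This loop tends to a conjugate of the one in \eqref{loop}, so $\spec T=\rho^\lambda$. Neither conclusion uses \eqref{nonres}.

\subsection{A space of polynomials}\label{polys}
For the rest of this section $\hbar\notin\mathbb Q$, so $\rho$ is not a root of unity. Let $(X,Y)$ satisfy \eqref{qCM}, with $Y$ nilpotent and $\spec T=\rho^\lambda$. We attach to it a space of polynomials. This is a difference analogue of Wilson's correspondence \cite{Wil}; compare \cite{Ili}.

The pair $(X,Y)$ is irreducible, and $v\ell\ne0$. Indeed, an invariant subspace is preserved by $v\ell$, so $v\ell$ vanishes on it or on the quotient. If that space has dimension $k$, taking determinants in \eqref{qCM} gives $\rho^k=1$, so $k=0$.

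Let $Dg(x)=(g(x)-g(\rho x))/x$ and $(y;\rho)_k=\prod_{i=0}^{k-1}(1-y\rho^i)$. The unipotent matrix polynomial $e(x)=\sum_kx^kY^k/(\rho;\rho)_k$ satisfies $De=eY$. For a constant row $\chi_0$ put
\begin{equation}\label{chi}
\chi=\chi_0e(x),\qquad\varphi=\chi\,(x-X).
\end{equation}
From $D(x\chi)=(1-\rho)\chi+\rho xD\chi$ and \eqref{qCM} we get
\begin{equation}\label{Dphi}
D\varphi=\rho\varphi Y-(\chi v)\ell .
\end{equation}
For a polynomial $g$ put $\varphi_g=\sum_{k=0}^{n-1}(D^{n-1-k}g)\,\ell(\rho Y)^k$. Then $D\varphi_g=\rho\varphi_gY+(D^ng)\ell$. Let $U$ be the space of all $g$ such that $\varphi_g$ has the form \eqref{chi}. For $g\in U$ we have
\begin{equation}\label{K}
D^ng=-\chi v,\qquad\text{so}\qquad\mathcal Kg:=D^ng+\sum_{k=0}^{n-1}\rho^k\,\ell Y^k(x-X)^{-1}v\;D^{n-1-k}g=0 .
\end{equation}

\begin{lemma}\label{cell}
The space $U$ is the full polynomial kernel of $\mathcal K$. It has a basis with degrees $\lambda_i+n-i$, $1\le i\le n$, and it determines $(X,Y)$ up to conjugation.
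\end{lemma}
\begin{proof}
Let $L$ be the span of the rows $\ell Y^k$, and $N=\dim L$. Then $\ell Y^N=0$. Modulo $L$, \eqref{Dphi} gives
\begin{equation}\label{modL}
\varphi(x)\equiv\varphi(0)e(\rho x).
\end{equation}
Hence the rows \eqref{chi} with values in $L$ form a space of dimension at least $N$. Write such a row as $\sum_{k<N}\varphi_k\,\ell(\rho Y)^k$. Then \eqref{Dphi} gives $D\varphi_k=\varphi_{k-1}$ for $k\ge1$. So it equals $\varphi_g$ for every $g$ with $D^{n-N}g=\varphi_{N-1}$. Thus $\dim U\ge n$.

If $g_1,\dots,g_k$ have distinct degrees, their Wronskian $\det(D^{i-1}g_j)$ has degree exactly $\sum\deg g_j-\binom k2$. Indeed, its leading coefficient is a nonzero multiple of a Vandermonde determinant in the $\rho^{\deg g_j}$. So $\dim\ker\mathcal K\le n$, and $U=\ker\mathcal K$.

By Cramer's rule, $U$ determines $\mathcal K$, and the coefficient of $D^{n-1-k}$ is $O(x^{-k-1})$. So $U$ determines all the numbers $\ell Y^kX^jv$, and they vanish for $j<k$. Reordering with \eqref{qCM}, we see that $U$ determines $\ell Av$ for every word $A$ in $X,Y$. By irreducibility these numbers determine the pair.

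It remains to find the degrees. Move $T$ to the right in $\ell Y^{k-1}(I-T)X^{k-1}$, using \eqref{XT} and the vanishing just noted. By induction, $\ell Y^kX^k=\ell\,(T;\rho)_k$. In particular $\ell\,(T;\rho)_n=0$. With $y=\rho^{d-n+1}$, the coefficient of the top power $x^{d-n}$ in $\mathcal Kx^d$ is
\[
(y;\rho)_n\Bigl(1+\sum_{k=0}^{n-1}\frac{\rho^k\,\ell\,(T;\rho)_k\,v}{(y;\rho)_{k+1}}\Bigr)
=(y;\rho)_n\bigl(1+\ell(T-y)^{-1}v\bigr)=(y;\rho)_n\frac{\det(\rho T-y)}{\det(T-y)} .
\]
The sum telescopes, and the last step uses \eqref{qCM}. Since $\spec T=\rho^\lambda$, this polynomial is a nonzero multiple of $\prod_{i=1}^n(y-\rho^{\lambda_i-i+1})$. The $n$ degrees occurring in $U$ must give its roots.
\end{proof}

\subsection{Proof of Theorem \ref{main}(1)}\label{pf1}
Let $\mathrm{Gr}$ be the Grassmannian of $n$-dimensional spaces of polynomials of degree less than $2n$. The spaces with degrees $\lambda_i+n-i$ form a Schubert cell $\Omega^\circ_\lambda\cong\C^n$.

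Let $\W\cong\C^n$ be the set of solutions of type $\lambda$. The coefficients of $\det(x-X)\mathcal K$ are gauge invariant polynomials in the $S_j$, and the kernel has constant dimension. By Corollary \ref{poly}, $U$ therefore defines a polynomial map $\W\to\Omega^\circ_\lambda$. It is injective by Lemma \ref{cell}, \eqref{gauge} and Proposition \ref{mono}. By \eqref{AG} it is bijective.

Now take any solution with $Y$ nilpotent and $\spec T=\rho^\lambda$. Its space $U$ lies in $\Omega^\circ_\lambda$, so it is also the space of a solution in $\W$. The two solutions have the same monodromy data and hence coincide. \qed

\section{Asymptotics as \texorpdfstring{$t\to-\infty$}{t->-infty}}\label{minf}

Let $E$ and $O$ be the coordinate spaces $\C^n$ of the even and odd $\psi_j$. Thus $S_1,S_3:E\to O$ and $S_0,S_4:O\to E$. The \emph{weight} of a composable word in these four maps is the number of letters $S_3$ minus the number of letters $S_4$. A \emph{moment} is a number $wAv$, where $A:E\to E$ is a word.

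\subsection{Necessary conditions}\label{necminus}
This subsection does not use \eqref{nonres}. Projecting $V_1$ to $V_5$ along $V_0$, and back along $V_2$, gives $I+S_1S_0=m^{-1}X$. By Lemma \ref{limits} and \eqref{loop}, a solution of type $(\mu,\nu)$ has $\spec X=\rho^\mu\cup m\rho^\nu$.

The analysis of Section \ref{wkb} applies equally at $z_0=-r$, with $g=\diag(\varepsilon I,I)$ and the paths reflected in the origin. The limit systems are \eqref{web1} with $\eta_\pm$ interchanged, and \eqref{web2} with $2ba-2\theta$ in place of $2ab+2\theta$. There $V_5,V_2,V_3,V_4$ converge to the four decaying subspaces, in cyclic order.

Let $|\psi|_\pm$ be the norm of $\eta$ at $\zeta=1$ in the frame attached to $\pm r$. By transversality of the limits, $S_0,S_1$ are bounded in a gauge where $\psi_2,\psi_5$ are orthonormal for $|\cdot|_+$. In the same way, $S_3,S_4$ are bounded in a gauge where they are orthonormal for $|\cdot|_-$.

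The two paths for $V_2$, starting from $r$ and from $-r$, have a common point with $|z|=2r$. So do the two paths for $V_5$. At such a point the two frames differ by at most a power of $\varepsilon$. Up to that point, \eqref{err} gives $\int\|\mathcal E\||dz|=O(\varepsilon^{-3})=o(s)$. Since $\int_r^{-r}\omega\,dz=s/2$, Lemma \ref{cone} yields, uniformly in $\psi$,
\[
|\psi|_-=\ee^{-s/2+o(s)}|\psi|_+\quad(\psi\in V_2),\qquad|\psi|_-=\ee^{s/2+o(s)}|\psi|_+\quad(\psi\in V_5).
\]
In the first gauge we therefore have
\[
S_0,S_1=O(1),\qquad S_3=O(\ee^{-s+o(s)}),\qquad S_4=O(\ee^{s+o(s)}).
\]
The trace of a word of positive weight is independent of $t$ and tends to zero, so it vanishes. In particular, $S_0S_3$ is nilpotent. Since $wAv=\tr A(X_2-\rho^{-1}X_1)$, all moments of positive weight vanish. This proves \eqref{minus}.

\subsection{The monodromy variety}\label{variety}
Assume \eqref{nonres}. Let $\mathcal M$ be the space of tuples $(S_0,S_1,S_3,S_4,v,w)$ with
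\begin{equation}\label{quiver}
X=I+S_3S_4=m(I+S_1S_0),\qquad X_2=\rho^{-1}X_1+vw,\qquad\det X\ne0,
\end{equation}
modulo $GL(E)\times GL(O)$. This is a multiplicative quiver variety in the sense of \cite{CBS}. By \eqref{cyc2}, a point of $\mathcal M$ determines $S_2$, and hence the monodromy data.

\begin{lemma}\label{smooth}
In every such tuple the four maps have no nontrivial invariant pair of subspaces, and $vw\ne0$. The space $\mathcal M$ is a smooth affine variety of dimension $2n$, and the moments separate its points.
\end{lemma}
\begin{proof}
If the first claim failed, a nonzero subrepresentation or quotient would satisfy \eqref{quiver} with $vw=0$. Let $d$ be its even dimension minus its odd dimension. As divisors on $\C^*$,
\[
\spec X_1=\spec X+d[1],\qquad\spec X_2=\spec X+d[m],\qquad\spec X_2=\rho^{-1}\spec X_1 .
\]
Reducing modulo $\rho^\Z$ gives $d=0$, because $m\notin\rho^\Z$. Then $\spec X$ is invariant under multiplication by $\rho$, so it is empty. This is a contradiction. It follows that the action is free with closed orbits, and that the moments separate orbits.

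It remains to show that the $2n^2$ equations \eqref{quiver} have independent differentials. Suppose a pair $(\alpha,\beta)\in\operatorname{End}O\oplus\operatorname{End}E$ annihilates the image of the differential under the trace pairing. Then
\[
S_4\alpha=\rho^{-1}\beta S_4,\quad\alpha S_3=\rho^{-1}S_3\beta,\quad S_0\alpha=\beta S_0,\quad\alpha S_1=S_1\beta,\quad\beta v=0,\quad w\beta=0 .
\]
Since $\beta X_2=\rho^{-1}\beta X_1$, the pair $(\alpha X,\beta X_2)$ commutes with the four maps, so it is a scalar. The scalar is zero because $w\beta=0$. Thus $\mathcal M$ is smooth of dimension $4n^2+2n-2n^2-2n^2=2n$.
\end{proof}

Call $S_0,S_3$ up steps and $S_1,S_4$ down steps. A word $E\to E$ is determined by its sequence of steps, and its weight is half the excess of up steps. Relations \eqref{quiver} interchange adjacent up and down steps, up to a nonzero factor, a shorter word and a term containing $vw$. Induction on the length shows that every moment of weight $d$ is a polynomial, homogeneous of weight $d$, in the moments of the words
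\[
(S_0S_1)^k(S_0S_3)^j,\qquad(S_0S_1)^k(S_4S_1)^j,\qquad j,k\ge0 .
\]
In particular, the second condition in \eqref{minus} holds if and only if all moments of positive weight vanish.

\subsection{Proof of Theorem \ref{main}(2)}
Let $\Sigma\subset\mathcal M$ be the closed subset defined by \eqref{minus}. It is nonempty by Section \ref{necminus}. We show that it is an affine space of dimension at most $n$.

Let $\tau\in\C^*$ act on $\mathcal M$ by $(S_3,S_4)\mapsto(\tau S_3,\tau^{-1}S_4)$. At a fixed point all moments of nonzero weight vanish. The moments $w(S_0S_1)^kv$ are determined by $\spec X$, because
\[
1+w(x-X_2)^{-1}v=\frac{\det(x-\rho^{-1}X)}{\det(x-X)} .
\]
So there is at most one fixed point $o$ with $\spec X=\rho^\mu\cup m\rho^\nu$.

Take a point of $\Sigma$. Let $F_d\subset E\oplus O$ be spanned by the vectors $Av$, where $A$ is a word of weight at least $d$. Then $w$ vanishes on $F_1\cap E$. By irreducibility, $\bigcap F_d=0$ and $\bigcup F_d=E\oplus O$. Split this filtration, and combine the action of $\tau$ with the gauge transformation equal to $\tau^{-d}$ in degree $d$. All entries of the tuple then converge as $\tau\to\infty$, and the limit is $o$. Conversely, a point that tends to $o$ satisfies \eqref{minus}.

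So $\Sigma$ is the attracting set of $o$. By the theorem of Bia\l ynicki-Birula \cite{BB}, the attracting set of a fixed point in a smooth affine $\C^*$-variety is isomorphic to the attracting subspace of its tangent space. The involution
\[
(S_0,S_1,S_3,S_4,v,w)\mapsto(S_1^{\sf T},S_0^{\sf T},S_4^{\sf T},S_3^{\sf T},w^{\sf T},v^{\sf T})
\]
of $\mathcal M$ reverses the action and preserves $\spec X$, so it fixes $o$. The attracting and repelling subspaces therefore have equal dimensions. Hence $\Sigma\cong\C^d$ with $d\le n$.

Let $\W\cong\C^n$ be the set of solutions of type $(\mu,\nu)$. Since $\det X$ is constant on it, Corollary \ref{poly} shows that the monodromy map $\W\to\Sigma$ is polynomial. It is injective, so $d=n$, and it is surjective by \eqref{AG}. As the monodromy data determine the solution, part (2) follows. \qed

\section{The connection problem}\label{conn}

Assume \eqref{nonres}. For $U\in\mathrm{Gr}$ and $\alpha\ne0$, let $U^k(\alpha)$ consist of the $g\in U$ with $D^ig(\alpha)=0$ for $i<k$. Equivalently, $g$ is divisible by $\prod_{i<k}(x-\alpha\rho^i)$. The corresponding Schubert variety of codimension $|\mu|$ is
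\begin{align}
\Omega_\mu(\alpha)&=\{U:\ \dim U^{n+\mu_i-i}(\alpha)\ge i,\ 1\le i\le n\}\notag\\
&=\{U:\ \dim U^{n+c}(\alpha)\ge d_c(\mu),\ \ \dim U^{n-c}(\alpha)\ge c+d_{-c}(\mu),\ \ 0\le c\le n\}.\label{schub}
\end{align}
We will identify the connecting solutions with the points of
\begin{equation}\label{triple}
\overline{\Omega^\circ_\lambda}\cap\Omega_\mu(1)\cap\Omega_\nu(m).
\end{equation}
For Schubert intersections inside the ordinary Calogero-Moser space, see \cite{Bel}.

\subsection{The Schubert conditions}
Fix a solution of type $\lambda$ at $+\infty$, in the gauge \eqref{gauge}, and let $U$ be its space of polynomials. For $\alpha\in\{1,m\}$, we say that the number $\alpha\rho^c$ has \emph{level} $c$. By \eqref{nonres} all these numbers are distinct.

\begin{proposition}\label{equiv}
The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{minus} holds.
\item[(b)] $X$ is diagonalizable with spectrum $\rho^\mu\cup m\rho^\nu$, the vector $Rv$ has no components of positive level, and $w$ vanishes on the eigenspaces of negative level.
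\item[(c)] $U\in\Omega_\mu(1)\cap\Omega_\nu(m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $J=(X-I)(X-mI)$. By \eqref{gauge}, $S_0S_3=m^{-2}JR$.

(b)$\Rightarrow$(a). Let $E_-$ be the sum of the eigenspaces of negative level. By \eqref{XT}, $R$ raises the level by one on $E_-$. Since $J$ kills level zero, $E_-$ is invariant under $X$ and $JR$, and contains $JRv$. It is killed by $w$, which gives \eqref{minus}.

(a)$\Rightarrow$(b). Let $F$ be the smallest subspace that contains $JRv$ and is invariant under $X$ and $JR$. Moments of positive weight vanish, so $wF=0$. By \eqref{XT}, $XR=\rho RX$ on $F$. Thus $JR$ maps the generalized eigenspace $F_\xi$ of $X|_F$ to $F_{\rho\xi}$. It is injective there unless $\rho\xi\in\{1,m\}$. Since $F$ has finite dimension, only eigenvalues of negative level occur in it.

If $\xi$ has level $-1$, then $JRF_\xi=0$. So $RF_\xi$ consists of eigenvectors, and hence so does $F_\xi$. By injectivity of $JR$, the same follows successively for the lower levels. As $JRv\in F$, the vector $Rv$ is a sum of eigenvectors of level at most $0$.

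The same argument applies to the rows generated from $wJ$ by right multiplication by $X$ and $RJ$, all of which annihilate $Rv$. It shows that $w$ is a sum of left eigenvectors of level at least $0$.

Finally, let $Xe=\alpha\rho^ce$. By \eqref{XT}, $(X-\alpha\rho^{c+1})Re=-\rho(we)Rv$. For $c<0$ the right side is zero. For $c\ge0$ it is a sum of eigenvectors with eigenvalues different from $\alpha\rho^{c+1}$. So the span of the eigenvectors is invariant under $R$, and hence under $Y=(I-T)X^{-1}$. By irreducibility it is the whole space.

(b)$\Leftrightarrow$(c). For $c\ge0$ define spaces of rows and of columns by
\[
A_c=\{\chi:\ \chi X=\alpha\chi,\ \chi Y^kv=0\ (k<c)\},\qquad B_c=\{e:\ Xe=\alpha e,\ \ell Y^ke=0\ (k<c)\}.
\]
We first show that for $0\le c\le n$,
\begin{equation}\label{dims}
\dim U^{n+c}(\alpha)=\dim A_c,\qquad\dim U^{n-c}(\alpha)=c+\dim B_c .
\end{equation}
In the notation \eqref{chi}, the map $g\mapsto\chi(\alpha)$ sends $U^n(\alpha)$ to $A_0$. It is injective, since $\chi(\alpha)=0$ gives $D^ng=0$, so that $g$ has degree less than $n$ and $n$ zeros. It is also surjective. Indeed, if $\chi(\alpha)\in A_0$, then $\varphi(\alpha)=0$, so $\varphi$ takes values in $L$ by \eqref{modL}. Then $\varphi=\varphi_g$, and adding a polynomial of degree less than $n-N$ puts $g$ in $U^n(\alpha)$. Since $D^{n+k}g=-\chi Y^kv$, the first formula follows.

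Each $e\in B_0$ gives a linear relation $\varphi_g(\alpha)e=0$ among the $n$ functionals $g\mapsto D^ig(\alpha)$, $i<n$, on $U$. The relation is nontrivial for $e\ne0$. Otherwise, by \eqref{qCM}, the vectors $Y^ke$ would span an invariant subspace killed by $\ell$. Since $\dim B_0=\dim A_0=\dim U^n(\alpha)$, these are all the relations. The relation involves only $i<n-c$ exactly when $e\in B_c$. This proves the second formula.

By \eqref{qCM} and \eqref{XT}, an eigenvector $Xe=\xi e$ with $\ell e=0$ gives an eigenvector $Te=(I-\xi Y)e$ with eigenvalue $\xi/\rho$. A left eigenvector $\chi X=\xi\chi$ with $\chi v=0$ gives a left eigenvector $\chi T=\rho\chi(I-\xi Y)$ with eigenvalue $\rho\xi$. So $Y$ may be replaced by $T$ in the definitions of $A_c$ and $B_c$. Moreover, $T^c$ embeds $A_c$ in the left eigenspace for $\alpha\rho^c$, and $B_c$ in the eigenspace for $\alpha\rho^{-c}$.

Assume (c). By \eqref{schub} and \eqref{dims}, the eigenspaces for $\rho^c$ and $m\rho^c$ have dimensions at least $d_c(\mu)$ and $d_c(\nu)$ for all $c$. These numbers add up to $n$. So $X$ is diagonalizable with the required spectrum, and the embeddings are onto. For $c\ge1$, $\chi\in A_c$ and $e\in B_c$, we have
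\[
\chi T^cRv=\chi T^{c-1}v=0,\qquad wT^ce=\rho^{-1}\ell XT^{c-1}e=0 .
\]
This is (b).

Assume (b). If $e$ is an eigenvector of negative level, then $we=0$. By \eqref{XT}, $Re$ is an eigenvector of the next level and $\ell Re=0$. Hence $R^c$ embeds the eigenspace for $\alpha\rho^{-c}$ in $B_c$. If $\chi$ is a left eigenvector of positive level, then $\chi Rv=0$, and $\chi R$ is a left eigenvector of the preceding level. Hence $R^c$ embeds the left eigenspace for $\alpha\rho^c$ in $A_c$. Now \eqref{dims} gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{main}(3)}
Both families are biholomorphic to $\C^n$ by Proposition \ref{param}. By Section \ref{pf1}, Theorem \ref{main}(2) and Proposition \ref{equiv}, the connecting solutions correspond bijectively to the points of $\Omega^\circ_\lambda\cap\Omega_\mu(1)\cap\Omega_\nu(m)$.

We now count zeros of the Wronskian, as in \cite{EH}. Let $U$ lie in \eqref{triple} and have a basis $g_1,\dots,g_n$. By \eqref{schub}, for every integer $c$, the elements of $U$ that vanish at $\rho^c,\dots,\rho^{c+n-1}$ form a space of dimension at least $d_c(\mu)$. So $\det(D^{i-1}g_j)$ vanishes at $\rho^c$ to order at least $d_c(\mu)$. Likewise it vanishes at $m\rho^c$ to order at least $d_c(\nu)$. Its degree is therefore at least $n$. On $\overline{\Omega^\circ_\lambda}\setminus\Omega^\circ_\lambda$ the degree is less than $n$.

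Thus the projective variety \eqref{triple} lies in the affine cell $\Omega^\circ_\lambda$, so it is finite. The intersection is proper. Its multiplicities are therefore positive and add up to the intersection number of the three Schubert classes, which is $c^\lambda_{\mu\nu}$ \cite{Ful}.

Written in terms of divisibility, the flags depend polynomially on $(\rho,m)\in\C^2$. The parameters for which \eqref{triple} is finite and reduced form a Zariski open set. At $(\rho,m)=(1,2)$ the flags are the osculating flags at $\infty,1,2$. By the theorem of Mukhin, Tarasov and Varchenko \cite{MTV}, Schubert varieties of complementary total codimension, taken for osculating flags at distinct points of $\mathbb{RP}^1$, intersect transversally. So this open set is nonempty. Take for $\Delta$ a nonzero polynomial vanishing on its complement. \qed

\section{The Tracy-Widom coupling \texorpdfstring{$\hbar=1/n$}{hbar=1/n}}\label{resonant}

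Now $\rho$ is a primitive $n$-th root of unity, and $M$ need not be diagonalizable. We obtain closed conditions on the data by varying the parameters in Proposition \ref{param}.

\subsection{Absence of logarithms}
\begin{lemma}\label{nolog}
If $\hbar=1/n$ and the solution has type $(n)$ at $+\infty$, then $M=\rho^{-1}I$.
\end{lemma}
\begin{proof}
From \eqref{qP} we compute $H'=\frac12(P+[\Lambda,P])$. Since $n\hbar=1$, the row $\Theta$ in \eqref{Theta} is constant. (The corresponding identity for the Flaschka-Newell system is in \cite[Proposition 2.5]{WX}.) We must show that $\Theta=0$.

Choose representatives $(Q,\Pi)$ holomorphically near $\mathbf e_{(n)}$, with $v_0,w_0$ fixed. Write $(q/\varepsilon,\varepsilon p)=G(Q,\Pi)G^{-1}$, where $Gv_0=v_0$ and $w_0G=w_0$. Put $\Gamma=G^{-1}dG/ds$. Both $dQ/ds$ and $d\Pi/ds$ tend to zero, so \eqref{flow} gives
\[
[\Gamma,Q]=\Pi+o(1),\qquad[\Gamma,\Pi]=Q+o(1),\qquad\Gamma v_0=0 .
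\]
Since $GL_n$ acts freely, the linear map of $\Gamma$ on the left is injective at $\mathbf e_{(n)}$. By \eqref{Gamma}, $\Gamma\to\Gamma_{(n)}$.

The row $\Theta G$ annihilates $v_0$ and satisfies $d(\Theta G)/ds=\Theta G\,\Gamma$. On such rows $\Gamma_{(n)}$ has the eigenvalues $1,\dots,n-1$. So $\Theta G$ grows exponentially unless it is zero. But $\Theta G$ is the expression \eqref{Theta} evaluated at $(\varepsilon Q,\Pi/\varepsilon)$, which is bounded by a power of $t$.
\end{proof}

\subsection{Proof of Theorem \ref{res}(1)}\label{res1}
For type $(n)$ and all $\hbar$ in a small closed disc around $1/n$, Section \ref{necplus} shows that $Y$ is nilpotent and $T$ is invertible. We use the gauge \eqref{gauge}.

If $\hbar\notin\mathbb Q$, then $U$ contains all polynomials of degree at most $n-2$, by Lemma \ref{cell}. By \eqref{K}, $\ell Y^kX^jv=0$ for $k\ge1$. Reordering and irreducibility give $\ell Y=0$. Then $\ell v=\ell Rv=\rho^n-1$, by taking determinants in \eqref{qCM}.

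By Lemma \ref{nolog}, $v\ell=0$ at $\hbar=1/n$. Therefore the matrix
\[
\varpi=v\ell/(\rho^n-1)
\]
is holomorphic in the point of $B$ and in $\hbar$ throughout the disc, in any local holomorphic gauge. By continuity it has trace one, its image is $\C v$, and $\varpi Y=0$. Thus at $\hbar=1/n$ we have $\varpi=vu_0$, where $u_0Y=0$ and $u_0v=1$. This proves that the conditions are necessary.

By Proposition \ref{mono}(3), the functions $\tr\varpi X^j$ are bounded by $\ee^{O(k)}$ on $\W_k$ when $\hbar$ is on the boundary circle. By the maximum principle the same holds at the center. So for $\hbar=1/n$ they are polynomials on $\W\cong\C^n$.

Now let $\hbar=1/n$, and take any data satisfying the conditions of (1). Since $Y$ is nilpotent, $S_1$ is invertible, and we set $S_1=I$. By \eqref{cyc2}, $YX-\rho XY=(1-\rho)I$. Choose a row $u_0$ with $u_0Y=0$ and $u_0v=1$, and put $u_k=u_0X^k$. Induction gives
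\begin{equation}\label{uk}
u_kY=(1-\rho^{-k})u_{k-1},\qquad u_kT=\rho^{-k}u_k .
\end{equation}
Hence $u_0,\dots,u_{n-1}$ is a basis, $u_0$ is unique, and $T$ is invertible. Since $u_nY=0$, we have $u_n=\gamma u_0$ with $\gamma=(-1)^{n-1}\det X$. So the $n$ numbers
\begin{equation}\label{coords}
\gamma,\ u_1v,\ \dots,\ u_{n-1}v
\end{equation}
determine $(X,Y,v)$, and hence the monodromy data. As $u_jv=\tr\varpi X^j$, they define an injective polynomial map $\W\to\C^n$. By \eqref{AG} it is bijective. So all data satisfying the conditions belong to solutions of type $(n)$. \qed

\subsection{Proof of Theorem \ref{res}(2)}\label{res2}
Take a solution of type $((n),\varnothing)$. By Section \ref{necminus}, $\spec X=\{1,\rho,\dots,\rho^{n-1}\}$, so $X$ is invertible.

We claim that $S_3v=0$, for every $\theta$. By Propositions \ref{param} and \ref{mono}(2), it suffices to prove this for nearby parameters satisfying \eqref{nonres}. For these, $S_1S_0=m^{-1}X-I$ is invertible and $S_0S_3$ is nilpotent. Let $e=(S_0S_3)^jv$ be the last nonzero vector of this form. Then $S_3e=0$. If $j\ge1$, then $we=0$, and \eqref{cyc1} gives $X_2e=\rho^{-1}e$. This is impossible, since $\spec X_2=\spec X$. So $j=0$, as claimed.

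In Lemma \ref{limits} the limit system is now \eqref{web2}, and $ab$ has the simple eigenvalues $k/n$, $0\le k<n$. It has a solution decaying in both real directions only if $2k/n+2\theta$ is a negative odd integer for some $k$. This is excluded by $n(\theta+\frac12)\notin\Z_{\le0}$. So $Z_0\cap Z_2=0$, and therefore $V_0\cap V_2=0$. By \eqref{stokes}, $S_1$ is invertible.

Conversely, take any data with $S_1=I$, $X$ invertible and $S_3v=0$. Then
\[
X=I+S_3S_4=\rho^{-1}(I+S_4S_3)+vw .
\]
Put $e_k=S_4^kv$ and $\gamma_k=we_k$. Taking determinants and using $\rho^n=1$, we get $\gamma_0=0$. Hence
\[
Xe_0=\rho^{-1}e_0,\qquad Xe_k=\rho^{-1}S_4Xe_{k-1}+\gamma_ke_0,\qquad S_3e_k=(X-I)e_{k-1}.
\]
So $S_3e_k$ equals $(\rho^{-k}-1)e_{k-1}$ plus a combination of $e_0,\dots,e_{k-2}$ with coefficients determined by $\gamma_1,\dots,\gamma_{k-1}$. It follows that $e_0,\dots,e_{n-1}$ is a basis and $\ker S_3=\C e_0$. The formula for $S_3e_n$ determines $e_n$ modulo $e_0$, and the coefficient of $e_0$ is $(-1)^{n-1}\det S_4$.

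Thus the data are determined by the $n$ polynomial invariants $\det(S_4S_1)$ and $w(S_4S_1)^kv$, $1\le k<n$. By Corollary \ref{poly} and \eqref{AG}, every value of these invariants is attained by a solution of type $((n),\varnothing)$. So the conditions are sufficient. \qed

\subsection{Proof of Theorem \ref{res}(3)}
Take a solution of type $(n)$ at $+\infty$. By \eqref{gauge}, the equation $S_3v=0$ means $XRv=Rv$. By \eqref{uk}, this holds exactly when
\[
\gamma=1,\qquad u_kv=\rho^{-k},\quad1\le k<n .
\]
The numbers \eqref{coords} identify the solutions of type $(n)$ with $\C^n$. So exactly one of them satisfies $S_3v=0$. By Section \ref{res2}, this equation is necessary for type $((n),\varnothing)$ for every $\theta$, which proves uniqueness. For this solution $S_1$ and $X$ are invertible. By part (2), it has type $((n),\varnothing)$ if $n(\theta+\frac12)\notin\Z_{\le0}$. \qed

\appendix
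\section{Parametrization of the solutions of a given type}\label{app}

We prove Proposition \ref{param}. The argument is a nonautonomous form of the Poincar\'e-Dulac construction for basins of attraction; compare \cite{RR,Pet}.

\subsection{Stable manifolds}
In local coordinates that linearize the $\C^*$-action, \eqref{flow} reads
\[
du_i/ds=-\varkappa_iu_i+o(1),\qquad d\tilde u_i/ds=\varkappa_i\tilde u_i+o(1),\qquad1\le i\le n .
\]
The errors are holomorphic and tend to zero uniformly on a fixed polydisc, and in the parameters. By Cauchy's estimate, so do their derivatives on a smaller polydisc.

Integrate the first equations from $s=k$ and the second from $s=\infty$, and apply the contraction principle. For a small polydisc $B$, all $k\ge k_0$ and all $u\in B$, this gives a unique solution with $u(k)=u$ that stays in $2B\times2B$ for $s\ge k$. It tends to zero and is holomorphic in $u$ and in the parameters. These solutions form $\W_k$, and every solution tending to zero belongs to $\W_k$ for large $k$. The inclusion $\W_k\subset\W_{k+1}$ is an injective holomorphic map $f_k:B\to B$. As $k\to\infty$, it tends uniformly to $f_\infty(u)=(\ee^{-\varkappa_i}u_i)_i$.

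\subsection{Functions of exponential growth}
Give $u_i$ the degree $\varkappa_i$, and let $d\le\varkappa:=\max\varkappa_i$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $B$, and split it by degree as $\mathcal H_{\le d}\oplus\mathcal H_{>d}$.

The operators $C_kF=F\circ f_k$ converge in norm to the compact operator $C_\infty$, because $f_\infty(B)$ is relatively compact in $B$. The eigenvalues of $C_\infty$ on $\mathcal H_{\le d}$ are at least $\ee^{-d}$. Its spectral radius on $\mathcal H_{>d}$ is at most $\ee^{-d-1}$. In an adapted norm, and for large $k$, the $C_k$ therefore act as uniform contractions on graphs of small slope over $\mathcal H_{\le d}$. Hence the limits
\[
\mathcal H^d_k=\lim_{l\to\infty}C_k\cdots C_l\,\mathcal H_{\le d}
\]
exist. They are graphs over $\mathcal H_{\le d}$ which tend to $\mathcal H_{\le d}$, and $C_k$ maps $\mathcal H^d_{k+1}$ isomorphically onto $\mathcal H^d_k$.

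A holomorphic function $F$ on $\W$ is a sequence of restrictions $F_k=C_kF_{k+1}$. Let $\mathcal A_d$ consist of those with $\|F_k\|\le\ee^{dk+o(k)}$. Then $F\in\mathcal A_d$ if and only if $F_k\in\mathcal H^d_k$ for all large $k$. Indeed, the inverses of $C_k$ on these subspaces converge to an operator of spectral radius at most $\ee^d$, which gives one direction. For the other, the class of $F_k$ in $\mathcal H/\mathcal H^d_k$ has norm at most $\ee^{-(d+1)(l-k)+o(l)}\|F_l\|$, which tends to zero as $l\to\infty$.

\subsection{Global coordinates}
Let $\xi^{(k)}_i\in\mathcal A_{\varkappa_i}$ be the function whose restriction to $\W_k$ has the component $u_i$ in $\mathcal H_{\le\varkappa_i}$. On $\W_k\cong B$, the map $\xi^{(k)}$ tends uniformly to the identity. After increasing $k_0$, it is injective on $\frac12B$, and its image contains $\frac14B$.

The monomials in $\xi^{(k)}$ of degree at most $d$ belong to $\mathcal A_d$. They are linearly independent and their number is $\dim\mathcal A_d$, so they form a basis. Therefore $\xi^{(k+1)}$ and $\xi^{(k)}$ are polynomials in each other. That is, $\xi^{(k+1)}=P_k\circ\xi^{(k)}$ for a polynomial automorphism $P_k$ of $\C^n$.

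Let $\mathbf m(\xi)$ be the vector of monomials of degrees $1,\dots,\varkappa$. Then $\mathbf m\circ P_k$ is an affine function of $\mathbf m$. Its coefficients converge to those of $\mathbf m\circ f_\infty$, as one sees by restricting to $\W_k$. After increasing $k_0$ again,
\[
|\mathbf m(P_k(\xi))|\le\tfrac12|\mathbf m(\xi)|+\delta_k\quad\text{for all }\xi\in\C^n,\qquad\delta_k\to0 .
\]
So $P_{k-1}\circ\dots\circ P_{k_0}(\xi)\in\frac14B$ once $k\ge K\log(2+|\xi|)$, for a constant $K$. Every $\xi\in\C^n$ is therefore the value of $\xi^{(k_0)}$ at a point of $\W_k$, with $k=O(\log(2+|\xi|))$.

Any two points of $\W$ lie in $\frac12B\subset\W_k$ for large $k$, where $\xi^{(k)}$ separates them. Hence $\xi^{(k_0)}:\W\to\C^n$ is a biholomorphism. A holomorphic function bounded by $\ee^{O(k)}$ on $\W_k$ has polynomial growth in $\xi$, so it is a polynomial. \qed

\begin{thebibliography}{FIKN}
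\bibitem[Bel]{Bel} G. Bellamy, \emph{Rational Cherednik algebras and Schubert cells}, arXiv:1210.3870.
\bibitem[BCR]{BCR} M. Bertola, M. Cafasso, V. Rubtsov, \emph{Noncommutative Painlev\'e equations and systems of Calogero type}, Comm. Math. Phys. 363 (2018); arXiv:1710.00736.
\bibitem[BB]{BB} A. Bia\l ynicki-Birula, \emph{Some theorems on actions of algebraic groups}, Ann. of Math. 98 (1973).
\bibitem[BBR]{BBR} A. Bia\l ynicki-Birula, M. Rosenlicht, \emph{Injective morphisms of real algebraic varieties}, Proc. Amer. Math. Soc. 13 (1962).
\bibitem[CBS]{CBS} W. Crawley-Boevey, P. Shaw, \emph{Multiplicative preprojective algebras, middle convolution and the Deligne-Simpson problem}, Adv. Math. 201 (2006).
\bibitem[EH]{EH} D. Eisenbud, J. Harris, \emph{Divisors on general curves and cuspidal rational curves}, Invent. Math. 74 (1983).
\bibitem[FV]{FV} G. Felder, A. P. Veselov, \emph{Harmonic locus and Calogero-Moser spaces}, with an appendix by N. Nekrasov, arXiv:2404.18471.
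\bibitem[FIKN]{FIKN} A. S. Fokas, A. R. Its, A. A. Kapaev, V. Yu. Novokshenov, \emph{Painlev\'e Transcendents: The Riemann-Hilbert Approach}, AMS, 2006.
\bibitem[Ful]{Ful} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem[Ili]{Ili} P. Iliev, \emph{$q$-KP hierarchy, bispectrality and Calogero-Moser systems}, J. Geom. Phys. 35 (2000).
\bibitem[IP]{IP} A. Its, A. Prokhorov, \emph{On $\beta=6$ Tracy-Widom distribution and the second Calogero-Painlev\'e system}, arXiv:2010.06733.
\bibitem[JM]{JM} M. Jimbo, T. Miwa, \emph{Monodromy preserving deformation of linear ordinary differential equations with rational coefficients. II}, Physica D 2 (1981).
\bibitem[MTV]{MTV} E. Mukhin, V. Tarasov, A. Varchenko, \emph{Schubert calculus and representations of the general linear group}, J. Amer. Math. Soc. 22 (2009).
\bibitem[Pet]{Pet} H. Peters, \emph{Perturbed basins of attraction}, Math. Ann. 337 (2007).
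\bibitem[RR]{RR} J.-P. Rosay, W. Rudin, \emph{Holomorphic maps from $\C^n$ to $\C^n$}, Trans. Amer. Math. Soc. 310 (1988).
\bibitem[Rum]{Rum} I. Rumanov, \emph{Classical integrability for beta-ensembles and general Fokker-Planck equations}, arXiv:1306.2117.
\bibitem[Tak]{Tak} K. Takasaki, \emph{Painlev\'e-Calogero correspondence revisited}, J. Math. Phys. 42 (2001).
\bibitem[WX]{WX} D. Wang, S.-X. Xu, \emph{The Tracy-Widom distribution for $\beta=2n$ and the matrix Painlev\'e II equation}, arXiv:2612.26475.
\bibitem[Was]{Was} W. Wasow, \emph{Asymptotic Expansions for Ordinary Differential Equations}, Interscience, 1965.
\bibitem[Wil]{Wil} G. Wilson, \emph{Collisions of Calogero-Moser particles and an adelic Grassmannian}, Invent. Math. 133 (1998).
\end{thebibliography}

\end{document}
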